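\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\calB}{\mathcal B}
\newcommand{\calE}{\mathcal E}
\newcommand{\calH}{\mathcal H}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\calS}{\mathcal S}
\newcommand{\calX}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bfP}{\mathbf P}
\newcommand{\Rup}{\ensuremath{(\mathrm R_{\leq})}}
\newcommand{\Rlow}{\ensuremath{(\mathrm R_{\geq})}}

\begin{document}

\title[A short proof of Datko-type theorems in mean]{A short proof of Datko-type theorems for polynomial behavior in mean under a restart property}
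\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{93E15, 37L55, 34D05}
\keywords{Datko's theorem, polynomial stability in mean, polynomial instability in mean, skew-evolution semiflows, Banach function spaces}

\begin{abstract}
P.~V.~Hai used Banach sequence and function spaces to characterize polynomial stability and instability in mean for stochastic skew-evolution semiflows that are polynomially bounded in mean. His proofs tacitly assume that an estimate in mean can be restarted at an intermediate time. This restart property holds over every nonsingular base semiflow, and we show by an example that the theorems are false without it. Assuming it, we give short proofs of the characterizations. Stability follows from one inequality for a weighted supremum, and instability from one induction. No preliminary uniform bound is needed, and the regularity assumptions on the sampling times are not used.
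\end{abstract}

\maketitle

\section{Introduction}

Skew-evolution semiflows describe linear systems whose coefficients are driven by a nonautonomous motion in a base space. They include operator semigroups, evolution families and skew-product semiflows. When the base carries a probability measure, one can ask how orbits behave in mean.

The model for the results below is a theorem of Datko \cite{Datko70,Datko72}. For $1\leq p<\infty$, exponential stability of a strongly continuous, exponentially bounded evolution family $U$ on a Banach space $\X$ is equivalent to
$$
\sup_{s\geq0}\int_s^\infty\|U(t,s)x\|^p\,dt<\infty,\quad\forall x\in\X.
$$
Zabczyk \cite{Zabczyk} treated discrete time. Van Neerven \cite{Neerven} replaced $L^p$ by Banach function spaces in the case of semigroups. Megan, Sasu and Sasu carried this approach over to skew-product semiflows \cite{MSS1} and to instability \cite{MSS2}.

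Hai studied polynomial rates, first for evolution families \cite{Hai16} and then in mean, for stochastic skew-evolution semiflows \cite{Hai}. The central result of the latter paper, \cite[Theorem 3.3]{Hai}, concerns systems that are polynomially bounded in mean. It characterizes polynomial stability in mean by a uniform bound, in a Banach sequence space, on orbits sampled at the times $t_js$, where $s$ is the initial time. Theorems 3.5, 4.3 and 4.5 of \cite{Hai} are its companions for continuous time and for instability.

After a separate treatment of bounded sequences $\{t_j\}$, the proof in \cite{Hai} has three stages. The Datko condition first gives a uniform bound at the sampling times, which is then extended to all times. A second use of the condition gives a contraction. Finally, the contraction is iterated and the gaps between the iterates are filled in. Later deterministic results follow the same stages; see Duoc \cite[Theorem 2.3]{Duoc} and G\u{a}in\u{a}, L\u{a}zureanu and Lupa \cite[Theorem 3.1]{GLL}.

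The purpose of this note is to replace these stages by one estimate. The Datko condition shows at once that every orbit starting at time $s$ is halved somewhere in a window $[s,\tau s]$, with $\tau$ fixed. We freeze the \emph{final} time $t$ and let $C$ be the supremum, over the \emph{initial} times $s$, of the norm in mean multiplied by $(t/s)^\alpha$. This number is automatically finite. For small $\alpha>0$ it satisfies
$$
C\leq\max\{A,\tfrac34C\}
$$
with $A$ independent of $t$, and this is polynomial stability. The whole argument consists of Lemma \ref{lem-stab} and the proof of Theorem \ref{thm-stab-d}. It applies unchanged in continuous time, and a short induction takes its place for instability. It also needs less than \cite{Hai} assumes about the sampling times and the function spaces.

One hypothesis has to be made explicit. The proofs in \cite{Hai} apply estimates in mean from an intermediate time, although the base point has moved by then. We call the validity of this step the \emph{restart property} (Definition \ref{def-restart}), and we assume it in all our theorems. It holds whenever the base semiflow is measure-preserving or merely nonsingular, and it holds for evolution families over any base. It cannot be omitted: Example \ref{counter} shows that the four theorems of \cite{Hai}, read literally without it, are false.

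Two ingredients are classical. The criterion that each vector be contracted at some time of its own within a fixed window, and its use in proving integral criteria, are found in Daleckii and Krein \cite[Chapter III, \S6]{DK} for exponential stability of differential equations. Comparing a supremum with a fraction of itself is familiar from the theory of uniformly noncritical equations; see Coppel \cite[Lecture 2]{Coppel} and Dragi\v{c}evi\'c \cite[Lemma 3]{Drag}, where it is applied to an orbit already known to be bounded. The simplification here comes from applying that comparison to a weighted supremum over initial times. This gives the bound and the rate together, with no iteration.

\section*{Notations}

We follow the notation of \cite{Hai}. For $A\subseteq\R$, we write $\calX_A$ for its indicator function and put $A_{\geq\delta}=A\cap[\delta,\infty)$. Let $T=\{(t,s):t\geq s\geq0\}$. We fix a nonzero real or complex Banach space $\X$, with bounded operators $\calL(\X)$, and a probability space $(\calM,\calB,\bfP)$. The space of Bochner integrable functions $g:\calM\to\X$ is $\calL^1$, with norm $\|g\|_1=\int_\calM\|g(y)\|\,d\bfP(y)$. The spaces $l^1_w(\Z_{\geq1})$ and $L^1_w(\R_{\geq1})$ have norms $\sum_{j\geq1}|\psi(j)|/j$ and $\int_1^\infty|f(t)|\,dt/t$.

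For fixed $a\geq1$ and $b>0$, the class $\calS(a,b)$ consists of the nondecreasing sequences $\{t_n\}\subset\R_{\geq1}$ with $t_{mn}\leq am^bt_n$ for all $m,n\geq1$. It contains $t_n=n^b$. (For $a<1$ it would be empty.)

\section{Preliminaries}

\subsection{Skew-evolution semiflows}

A \emph{stochastic skew-evolution semiflow} $(\Phi,\zeta)$ consists of a measurable map $\zeta:T\times\calM\to\calM$ and a map $\Phi:T\times\calM\to\calL(\X)$ such that, for $t\geq r\geq s\geq0$ and $y\in\calM$,
\begin{align*}
\zeta(s,s,y)&=y,&\zeta(t,s,y)&=\zeta(t,r,\zeta(r,s,y)),\\
\Phi(s,s,y)&=I,&\Phi(t,s,y)&=\Phi(t,r,\zeta(r,s,y))\Phi(r,s,y).
\end{align*}
From now on $(\Phi,\zeta)$ is such a pair. For $g\in\calL^1$, we write $\Phi(t,s)g$ for the function $y\mapsto\Phi(t,s,y)g(y)$, which is understood to be Bochner measurable. Thus
$$
\|\Phi(t,s)g\|_1=\int_\calM\|\Phi(t,s,y)g(y)\|\,d\bfP(y).
$$

\begin{defn}
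The pair $(\Phi,\zeta)$ is \emph{polynomially bounded in mean} if, for some $M\geq1$ and $\omega,\theta>0$,
\begin{equation}\label{growth}
\|\Phi(t,s)g\|_1\leq M(t/s)^\omega\|g\|_1,\quad\forall t\geq s\geq\theta,\ \forall g\in\calL^1.
\end{equation}
It is \emph{polynomially stable in mean}, respectively \emph{polynomially unstable in mean}, if there are $L,\alpha,\delta>0$ such that
$$
\|\Phi(t,s)g\|_1\leq L(t/s)^{-\alpha}\|g\|_1,\quad\text{respectively}\quad\|\Phi(t,s)g\|_1\geq L^{-1}(t/s)^{\alpha}\|g\|_1,
$$
for all $t\geq s\geq\delta$ and $g\in\calL^1$.
\end{defn}

\begin{defn}\label{def-restart}
The pair $(\Phi,\zeta)$ has the \emph{restart property} \Rup{} if there is $\theta>0$ such that, for all $t\geq r\geq s\geq\theta$ and $c\geq0$,
$$
\|\Phi(t,r)h\|_1\leq c\|h\|_1\ \ \forall h\in\calL^1
\quad\Longrightarrow\quad
\|\Phi(t,s)g\|_1\leq c\|\Phi(r,s)g\|_1\ \ \forall g\in\calL^1.
$$
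Property \Rlow{} is obtained by reversing both displayed inequalities.
\end{defn}

Since $\theta$ may be increased, we use the same $\theta$ here and in \eqref{growth}. In \cite{Hai}, the inference \Rup{} is made without comment in the proofs of Lemmas 3.1 and 3.2 and of all four theorems. The inference \Rlow{} is made in the proofs of Lemma 4.1 and Theorem 4.3. The next lemma and example explain the status of these properties. Neither is used in Sections \ref{sec-stab} and \ref{sec-inst}.

\begin{lem}
Both \Rup{} and \Rlow{} hold in each of the following cases.
\begin{enumerate}
\item Every map $\zeta(r,s,\cdot)$ is nonsingular, that is, preimages of null sets are null.
\item $\Phi(t,r,y)$ does not depend on $y$.
\item $\bfP$ is a Borel measure of full support on a topological space $\calM$, and all the maps $y\mapsto\Phi(t,r,y)x$ are continuous.
\end{enumerate}
\end{lem}

\begin{proof}
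Assume the premise of \Rup{}. For $x\in\X$, let $A_x=\{y:\|\Phi(t,r,y)x\|>c\|x\|\}$. Taking $h=x$ on $A_x$ and $h=0$ elsewhere shows that $\bfP(A_x)=0$. In cases (2) and (3), this forces $A_x=\emptyset$. Hence in all three cases, for each $x$,
$$
\|\Phi(t,r,\zeta(r,s,y))x\|\leq c\|x\|\quad\text{for almost every }y.
$$
Off a null set, $\Phi(r,s)g$ takes its values in the closure of a countable set $D$. For almost every $y$, the last inequality holds for all $x\in D$, and so, by continuity, for $x=\Phi(r,s,y)g(y)$. Integration gives the conclusion of \Rup{}. Reversing the inequalities proves \Rlow{}.
\end{proof}

\begin{exa}\label{counter}
Let $\X=\R$, let $\calM=\R_{\geq0}$ with its Borel sets, and let $\bfP$ be the point mass at $0$. With $\ln^+t=\ln\max\{t,1\}$, put
$$
\zeta(t,s,y)=y+\ln^+t-\ln^+s,\qquad\Phi_\pm(t,s,y)=\left(\frac{1+\zeta(t,s,y)}{1+y}\right)^{\pm2}.
$$
Both pairs $(\Phi_\pm,\zeta)$ are stochastic skew-evolution semiflows, and
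$$
\|\Phi_\pm(ts,s)g\|_1=(1+\ln t)^{\pm2}\|g\|_1,\quad\forall t,s\geq1.
$$
So both satisfy \eqref{growth} with $M=\theta=1$ and $\omega=2$, and neither is polynomially stable or polynomially unstable in mean. On the other hand,
$$
\sum_{j=1}^\infty\frac1{j(1+\ln j)^2}\leq2,\qquad\int_1^\infty\frac{dt}{t(1+\ln t)^2}=1.
$$
Take $t_j=j$, $\calE=l^1_w(\Z_{\geq1})$, $\calQ=L^1_w(\R_{\geq1})$, $K=2$ and $\delta=1$. Then $\Phi_-$ satisfies conditions \eqref{D1} and \eqref{D2} below, while $\Phi_+$ satisfies \eqref{inj}, \eqref{D3} and \eqref{D4}. Thus Theorems 3.3, 3.5, 4.3 and 4.5 of \cite{Hai} all need a hypothesis beyond those printed there.
\end{exa}

\subsection{Banach function spaces}

A \emph{Banach function space} $\Delta$ over a $\sigma$-finite measure space is a Banach space of measurable scalar functions, taken modulo null sets, with the following property: if $f\in\Delta$, $h$ is measurable and $|h|\leq|f|$, then $h\in\Delta$ and $|h|_\Delta\leq|f|_\Delta$. We set $|h|_\Delta=\infty$ for $h\notin\Delta$. Over $\Z_{\geq1}$ with counting measure we speak of a \emph{Banach sequence space}. On $\R_{\geq1}$ we use Lebesgue measure.

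The classes $\calH(\Z_{\geq1})$ and $\calH(\R_{\geq1})$ of \cite{Hai} consist of the spaces $\calE$ over $\Z_{\geq1}$ and $\calQ$ over $\R_{\geq1}$ for which
$$
\lim_{p\to\infty}\inf_{n\geq1}|\calX_{\{n,\dots,pn\}}|_\calE=\infty,\qquad\lim_{t\to\infty}\inf_{s\geq1}|\calX_{[s,ts)}|_\calQ=\infty.
$$
They contain $l^1_w(\Z_{\geq1})$ and $L^1_w(\R_{\geq1})$, for which these infima are at least $\ln p$ and $\ln t$.

\begin{rem}\label{select}
Let $0\leq f\in\Delta$, let $\varepsilon>0$, and let $B$ be measurable. If $|f|_\Delta\leq K$ and $|\calX_B|_\Delta>K/\varepsilon$, then $f\leq\varepsilon$ at some point of $B$. Indeed, otherwise $\calX_B\leq f/\varepsilon$, and so $|\calX_B|_\Delta\leq K/\varepsilon$.
\end{rem}

\section{Polynomial stability}\label{sec-stab}

\subsection{An initial property}

The following lemma is a polynomial version, in mean, of the criterion of Daleckii and Krein. The time $r$ may depend on both $s$ and $g$.

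\begin{lem}\label{lem-stab}
Assume \eqref{growth} and \Rup{}, and let $\tau>1$, $\gamma\geq\theta$. Suppose that whenever $s\geq\gamma$ and $\|g\|_1=1$, there is $r\in[s,\tau s]$ with $\|\Phi(r,s)g\|_1\leq\frac12$. Then $(\Phi,\zeta)$ is polynomially stable in mean.
\end{lem}

\begin{proof}
Define $\alpha>0$ by $\tau^\alpha=3/2$. Fix $t\geq\gamma$ and put
$$
C=\sup\left\{(t/s)^\alpha\|\Phi(t,s)g\|_1:\ s\in[\gamma,t],\ \|g\|_1=1\right\}.
$$
By \eqref{growth}, $C$ is finite, and the terms with $t\leq\tau s$ are at most $M\tau^{\omega+\alpha}$.

For a term with $t>\tau s$, take $r$ as in the hypothesis. Then $r\in[\gamma,t]$, so $\|\Phi(t,r)h\|_1\leq C(r/t)^\alpha\|h\|_1$ for all $h\in\calL^1$. By \Rup{},
$$
(t/s)^\alpha\|\Phi(t,s)g\|_1\leq C(r/s)^\alpha\|\Phi(r,s)g\|_1\leq\tfrac34C.
$$
Hence $C\leq\max\{M\tau^{\omega+\alpha},\frac34C\}$. Since $C$ is finite, $C\leq M\tau^{\omega+\alpha}$, and this bound does not depend on $t$.
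\end{proof}

\subsection{Discrete-time version}

The main theorem is \cite[Theorem 3.3]{Hai} with the restart property made explicit. Its last sentence goes beyond that result.

\begin{thm}\label{thm-stab-d}
Assume \eqref{growth} and \Rup{}. Then $(\Phi,\zeta)$ is polynomially stable in mean if and only if there are $K,\delta>0$, $\calE\in\calH(\Z_{\geq1})$ and $\{t_n\}\in\calS(a,b)$ for which the sequences $\psi_{s,g}(j)=\|\Phi(t_js,s)g\|_1$ satisfy
\begin{equation}\label{D1}
\psi_{s,g}\in\calE,\quad|\psi_{s,g}|_\calE\leq K\|g\|_1,\quad\forall s\geq\delta,\ \forall g\in\calL^1.
\end{equation}
Sufficiency holds for every sequence $\{t_n\}\subset\R_{\geq1}$ and every Banach sequence space $\calE$ with $\sup_N|\calX_{\{1,\dots,N\}}|_\calE=\infty$.
\end{thm}

\begin{proof}
$\bullet$ Necessity. If $L,\alpha,\delta$ are the constants of stability, take $\calE=l^1_w(\Z_{\geq1})$, $t_n=n^b$ and $K=L\sum_{j\geq1}j^{-1-\alpha b}$.

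$\bullet$ Sufficiency. Choose $N$ with $|\calX_{\{1,\dots,N\}}|_\calE>2K$. If $s\geq\delta$ and $\|g\|_1=1$, Remark \ref{select} gives $j\leq N$ with $\|\Phi(t_js,s)g\|_1\leq\frac12$. So Lemma \ref{lem-stab} applies with $\tau=\max\{2,t_1,\dots,t_N\}$ and $\gamma=\max\{\delta,\theta\}$.
\end{proof}

The choice $\calE=l^1_w(\Z_{\geq1})$, $t_n=n$ in both parts of the proof gives the following.

\begin{cor}
Under \eqref{growth} and \Rup{}, polynomial stability in mean is equivalent to the existence of $K,\delta>0$ with
$$
\sum_{j=1}^\infty\frac{\|\Phi(js,s)g\|_1}{j}\leq K\|g\|_1,\quad\forall s\geq\delta,\ \forall g\in\calL^1.
$$
\end{cor}

\subsection{Continuous-time version}

No discretization is needed to obtain \cite[Theorem 3.5]{Hai}. An orbit can belong to a function space only if it is measurable, so we assume, as is implicit in \cite{Hai}, that
\begin{equation}\label{meas}
t\mapsto\|\Phi(t,s)g\|_1\text{ is measurable on }[s,\infty),\quad\forall s\geq\theta,\ \forall g\in\calL^1.
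\end{equation}
This is used only for necessity.

\begin{thm}\label{thm-stab-c}
Assume \eqref{growth}, \eqref{meas} and \Rup{}. Then $(\Phi,\zeta)$ is polynomially stable in mean if and only if there are $K,\delta>0$ and $\calQ\in\calH(\R_{\geq1})$ for which the functions $f_{s,g}(t)=\|\Phi(ts,s)g\|_1$ satisfy
\begin{equation}\label{D2}
f_{s,g}\in\calQ,\quad|f_{s,g}|_\calQ\leq K\|g\|_1,\quad\forall s\geq\delta,\ \forall g\in\calL^1.
\end{equation}
Sufficiency holds for every Banach function space $\calQ$ with $\sup_{\tau>1}|\calX_{[1,\tau)}|_\calQ=\infty$.
\end{thm}

\begin{proof}
$\bullet$ Necessity. Let $L,\alpha,\delta$ be the constants of stability, with $\delta\geq\theta$. Take $\calQ=L^1_w(\R_{\geq1})$ and $K=L/\alpha$.

$\bullet$ Sufficiency. Choose $\tau>1$ with $|\calX_{[1,\tau)}|_\calQ>2K$. If $s\geq\delta$ and $\|g\|_1=1$, Remark \ref{select} gives $t\in[1,\tau)$ with $\|\Phi(ts,s)g\|_1\leq\frac12$. Apply Lemma \ref{lem-stab} with $\gamma=\max\{\delta,\theta\}$.
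\end{proof}

The case $\calQ=L^1_w(\R_{\geq1})$ reads as follows.

\begin{cor}
Under \eqref{growth}, \eqref{meas} and \Rup{}, polynomial stability in mean is equivalent to the existence of $K,\delta>0$ with
$$
\int_1^\infty\|\Phi(ts,s)g\|_1\,\frac{dt}{t}\leq K\|g\|_1,\quad\forall s\geq\delta,\ \forall g\in\calL^1.
$$
\end{cor}

\section{Polynomial instability}\label{sec-inst}

\subsection{An initial property}

For lower bounds, \eqref{growth} no longer makes the analogue of $C$ finite. It does show that expansion takes time, and this allows an induction.

\begin{lem}\label{lem-inst}
Assume \eqref{growth}, \Rup{} and \Rlow{}, and let $\tau>1$, $\gamma\geq\theta$. Suppose that whenever $s\geq\gamma$ and $\|g\|_1=1$, there is $r\in[s,\tau s]$ with $\|\Phi(r,s)g\|_1\geq2M$. Then $(\Phi,\zeta)$ is polynomially unstable in mean.
\end{lem}

\begin{proof}
Define $\alpha>0$ by $\tau^\alpha=2$. We show by induction on $n\geq0$ that
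\begin{equation}\label{lower}
\|\Phi(t,s)g\|_1\geq\tau^{-\omega}(t/s)^\alpha\|g\|_1,\quad\forall g\in\calL^1,
\end{equation}
for all $t\geq s\geq\gamma$ with $(t/s)^\omega<2^n$. For $n=0$ there are no such pairs. Suppose the claim holds for $n$. Let $(t/s)^\omega<2^{n+1}$ and $\|g\|_1=1$, and take $r$ as in the hypothesis. By \eqref{growth}, $(r/s)^\omega\geq2$.

If $r\leq t$, then $(t/r)^\omega<2^n$. The induction hypothesis and \Rlow{} give
$$
\|\Phi(t,s)g\|_1\geq\tau^{-\omega}(t/r)^\alpha\cdot2M,
$$
and \eqref{lower} follows because $(r/s)^\alpha\leq2\leq2M$.

If $r>t$, then \eqref{growth} and \Rup{} give
$$
2M\leq\|\Phi(r,s)g\|_1\leq M\tau^\omega\|\Phi(t,s)g\|_1,
$$
and \eqref{lower} follows because $(t/s)^\alpha\leq2$.
\end{proof}

\subsection{Discrete-time version}

The criteria for instability involve reciprocals of norms, so they include the injectivity condition
\begin{equation}\label{inj}
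\|\Phi(t,s)g\|_1>0,\quad\forall t\geq s\geq\delta,\ \forall g\in\calL^1\setminus\{0\}.
\end{equation}
The range of times in this condition is left unspecified in \cite{Hai}. We take $s\geq\delta$, since instability in mean concerns only large initial times. The next theorem corresponds to \cite[Theorem 4.3]{Hai}.

\begin{thm}\label{thm-inst-d}
Assume \eqref{growth}, \Rup{} and \Rlow{}. Then $(\Phi,\zeta)$ is polynomially unstable in mean if and only if there are $K,\delta>0$, $\calE\in\calH(\Z_{\geq1})$ and $\{t_n\}\in\calS(a,b)$ for which \eqref{inj} holds and the sequences $\psi_{s,g}(j)=\|\Phi(t_js,s)g\|_1^{-1}$ satisfy
\begin{equation}\label{D3}
\psi_{s,g}\in\calE,\quad|\psi_{s,g}|_\calE\leq K\|g\|_1^{-1},\quad\forall s\geq\delta,\ \forall g\in\calL^1\setminus\{0\}.
\end{equation}
Sufficiency holds for every sequence $\{t_n\}\subset\R_{\geq1}$ and every Banach sequence space $\calE$ with $\sup_N|\calX_{\{1,\dots,N\}}|_\calE=\infty$.
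\end{thm}

\begin{proof}
$\bullet$ Necessity. If $L,\alpha,\delta$ are the constants of instability, then \eqref{inj} holds. Take $\calE=l^1_w(\Z_{\geq1})$, $t_n=n^b$ and $K=L\sum_{j\geq1}j^{-1-\alpha b}$.

$\bullet$ Sufficiency. Choose $N$ with $|\calX_{\{1,\dots,N\}}|_\calE>2MK$. If $s\geq\delta$ and $\|g\|_1=1$, Remark \ref{select} with $\varepsilon=1/(2M)$ gives $j\leq N$ with $\|\Phi(t_js,s)g\|_1\geq2M$. So Lemma \ref{lem-inst} applies with $\tau=\max\{2,t_1,\dots,t_N\}$ and $\gamma=\max\{\delta,\theta\}$.
\end{proof}

Again we may take $\calE=l^1_w(\Z_{\geq1})$ and $t_n=n$.

\begin{cor}
Under \eqref{growth}, \Rup{} and \Rlow{}, polynomial instability in mean is equivalent to the existence of $K,\delta>0$ with \eqref{inj} and
$$
\sum_{j=1}^\infty\frac1{j\,\|\Phi(js,s)g\|_1}\leq\frac K{\|g\|_1},\quad\forall s\geq\delta,\ \forall g\in\calL^1\setminus\{0\}.
$$
\end{cor}

\subsection{Continuous-time version}

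The last theorem corresponds to \cite[Theorem 4.5]{Hai}.

\begin{thm}\label{thm-inst-c}
Assume \eqref{growth}, \eqref{meas}, \Rup{} and \Rlow{}. Then $(\Phi,\zeta)$ is polynomially unstable in mean if and only if there are $K,\delta>0$ and $\calQ\in\calH(\R_{\geq1})$ for which \eqref{inj} holds and the functions $f_{s,g}(t)=\|\Phi(ts,s)g\|_1^{-1}$ satisfy
\begin{equation}\label{D4}
f_{s,g}\in\calQ,\quad|f_{s,g}|_\calQ\leq K\|g\|_1^{-1},\quad\forall s\geq\delta,\ \forall g\in\calL^1\setminus\{0\}.
\end{equation}
Sufficiency holds for every Banach function space $\calQ$ with $\sup_{\tau>1}|\calX_{[1,\tau)}|_\calQ=\infty$.
\end{thm}

\begin{proof}
$\bullet$ Necessity. Let $L,\alpha,\delta$ be the constants of instability, with $\delta\geq\theta$. Then \eqref{inj} holds, and we take $\calQ=L^1_w(\R_{\geq1})$ and $K=L/\alpha$.

$\bullet$ Sufficiency. Choose $\tau>1$ with $|\calX_{[1,\tau)}|_\calQ>2MK$. If $s\geq\delta$ and $\|g\|_1=1$, Remark \ref{select} gives $t\in[1,\tau)$ with $\|\Phi(ts,s)g\|_1\geq2M$. Apply Lemma \ref{lem-inst} with $\gamma=\max\{\delta,\theta\}$.
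\end{proof}

For $\calQ=L^1_w(\R_{\geq1})$ this becomes an integral criterion.

\begin{cor}
Under \eqref{growth}, \eqref{meas}, \Rup{} and \Rlow{}, polynomial instability in mean is equivalent to the existence of $K,\delta>0$ with \eqref{inj} and
$$
\int_1^\infty\frac{dt}{t\,\|\Phi(ts,s)g\|_1}\leq\frac K{\|g\|_1},\quad\forall s\geq\delta,\ \forall g\in\calL^1\setminus\{0\}.
$$
\end{cor}

\end{document}
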